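\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\BEC}{\mathrm{BEC}}
\newcommand{\BSC}{\mathrm{BSC}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}
\newtheorem*{notation}{Notation}
\newtheorem*{disc}{Discussion}

\begin{document}

\title{Extended Extremes of Information Combining,\\ Term by Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boczkowski optimized the entropy, or the Bhattacharyya parameter, of a
polynomial in the check node convolution of a binary symmetric-output channel.
His results assume that the polynomial is convex (when the same functional is
fixed) or increasing (when the error probability is fixed) on an explicit
interval. We give a shorter, self-contained proof. It keeps his power series,
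but arranges that the extremal channel optimizes each term separately. Under
the same convexity assumption, the argument also shows that the binary
symmetric channel is a minimizer, which he left open.
\end{abstract}

\section{Setting}
A check node of a low-density parity-check (LDPC) code merges its incoming
messages through the convolution $\boxtimes$. Extremes of information combining
(EIC) bound the quality of the result when only one parameter of the inputs is
known. We refer to \cite{mct} for background.

The first such bounds are due to Land, Hoeher, Huettinger and Huber
\cite{land} and to Sutskover, Shamai and Ziv \cite{ssz}. Jiang, Ashikhmin,
Koetter and Singer \cite{jaks} approached them through the moments of the
channel. Boczkowski \cite{bocz} used moments to treat polynomials in
$\boxtimes$ with coefficients of either sign. Our aim is to simplify the proof
of his two main results.

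\subsection{Notations}
A binary memoryless symmetric-output channel $a$ is a binary symmetric channel
(BSC) whose crossover probability $\epsilon\in[0,\frac12]$ is random and known
to the receiver. We describe $a$ by the random variable
$D=1-2\epsilon\in[0,1]$. For a BSC, $D$ is constant. For the erasure channel
$\BEC(e)$, it equals $0$ with probability $e$ and $1$ otherwise.

Let $h_2$ be the binary entropy function, and put
\[
f_H(x)=h_2\Big(\frac{1-x}{2}\Big),\qquad f_B(x)=\sqrt{1-x^2}.
\]
Both functions decrease from $1$ to $0$ on $[0,1]$. The error probability, the
entropy and the Bhattacharyya parameter are
\begin{gather*}
E(a)=(1-\Ex D)/2,\\
H(a)=\Ex f_H(D),\qquad B(a)=\Ex f_B(D).
\end{gather*}
The check node convolution multiplies independent variables. Thus
$a^{\boxtimes i}$ is described by $D_1\cdots D_i$, where the $D_j$ are
independent copies of $D$.

\subsection{Motivation}
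By the classical bounds, at fixed $H(a)$ the entropy $H(a^{\boxtimes i})$ is
largest for the BEC and smallest for the BSC. This does not identify the
extremes of a difference of two such entropies. Yet the area threshold of the
$(d_l,d_r)$ regular ensemble \cite{kru} is governed by the sign of
\begin{equation}\label{area}
-h+(d_l-1)H(a^{\boxtimes d_r-1})
-\Big(d_l-1-\frac{d_l}{d_r}\Big)H(a^{\boxtimes d_r}),
\end{equation}
where $h=H(a)$. This is the example behind \cite{bocz}.

\section{Results}
\begin{notation}
Throughout, $\Phi$ is $H$ or $B$, and $\rho(X)=\sum_{i\ge1}c_iX^i$ is a real
polynomial without constant term. We write
\[
\Phi(\rho(a))=\sum_i c_i\,\Phi(a^{\boxtimes i}).
\]
Given $\phi_0\in[0,1]$, we set $r=f_\Phi^{-1}(\phi_0)^2$.
\end{notation}

The next two statements are Propositions II.1 and II.2 of \cite{bocz}.

\begin{prop}\label{p1}
If $\rho$ is convex on $[0,r]$, then every channel $a$ with $\Phi(a)=\phi_0$
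satisfies
\[
\Phi(\rho(a))\le\Phi\big(\rho(\BEC(\phi_0))\big).
\]
\end{prop}

\begin{prop}\label{p2}
Let $\epsilon\in[0,\frac12]$. If $\rho$ is nondecreasing on $[0,1-2\epsilon]$,
then every channel $a$ with $E(a)=\epsilon$ satisfies
\[
\Phi\big(\rho(\BEC(2\epsilon))\big)\le\Phi(\rho(a))
\le\Phi\big(\rho(\BSC(\epsilon))\big).
\]
\end{prop}

\begin{disc}
The only earlier proof we know is that of \cite{bocz}. It expands
$\Phi(\rho(a))$ in a series of moments and then argues at two levels. First,
two lemmas solve extremal problems for the moments. One of them compares every
moment with a power of the first and sums the comparisons. The other passes
through an optional Carath\'eodory reduction to two mass points. Second, the
coefficients of the series are read as a probability distribution, to which
Jensen's inequality is applied.

We work at the first level only. The constraint $\Phi(a)=\phi_0$ leaves us free
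to change the linear coefficient of $\rho$, and for the right choice the BEC is
optimal in every term. Both propositions then have the same termwise proof.
Each of the two lemmas gives way to one line, and we need no formula for the
coefficients and no reduction of the support. The same normalization also finds
the minimizer in Proposition~\ref{p1} (Section~\ref{other}).

The original proof is already short, and ours is a streamlining of it rather
than an independent method. The identity (\ref{main}) and the bounds
(\ref{sandwich}) below are in \cite{bocz}, and subtracting a tangent line is
the classical device behind Jensen's inequality. We keep the positivity of the
Taylor coefficients of $1-f_\Phi$ as the basic input. Section~\ref{shape} shows
that Proposition~\ref{p2} itself implies this positivity.
\end{disc}

\section{Proofs}
This section contains the whole proof of Propositions \ref{p1} and~\ref{p2}.

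\subsection{Preliminary observations}
We have $f_\Phi(0)=1$, $f_\Phi'(0)=0$ and
\[
-f_H''(x)=\frac{(1-x^2)^{-1}}{\ln2},\qquad -f_B''(x)=(1-x^2)^{-3/2}.
\]
These are binomial series in $x^2$ with positive coefficients. Integrating
twice gives
\[
1-f_\Phi(x)=g(x^2),\qquad g(t)=\sum_{n\ge1}\alpha_nt^n,\quad\alpha_n>0,
\]
and this extends to $x=1$ by monotone convergence. In particular $g$ is convex
and strictly increasing on $[0,1]$.

Call $\gamma_n=\Ex D^{2n}$, $n\ge1$, the \emph{moments} of $a$. By
independence,
$\Phi(a^{\boxtimes i})=1-\Ex g(D_1^2\cdots D_i^2)=1-\sum_n\alpha_n\gamma_n^i$.
Hence\footnote{The moment expansion of the entropy is standard and predates
\cite{bocz}. See \cite{mct}, \cite{jaks}, and the account in
\cite[Sec.~II-C]{kymp}.}
\begin{equation}\label{main}
\Phi(\rho(a))=\rho(1)-\sum_{n\ge1}\alpha_n\,\rho(\gamma_n).
\end{equation}

\subsection{Proof of \ref{p1}}
If $\Phi(a)=\phi_0$, all moments of $a$ lie in $[0,r]$, because $g$ is convex
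and strictly increasing:
\begin{equation}\label{range}
g(\gamma_n)\le\Ex g(D^{2n})\le\Ex g(D^2)=1-\phi_0=g(r).
\end{equation}
This applies also to $\BEC(\phi_0)$, whose moments all equal $1-\phi_0$.

Replacing $\rho$ by $\rho-\lambda X$ preserves convexity and shifts
$\Phi(\rho(a))$ by the constant $-\lambda\phi_0$. So we may assume
$\rho'(1-\phi_0)=0$. Then $1-\phi_0$ minimizes $\rho$ on $[0,r]$, and the BEC
minimizes every term of the sum in (\ref{main}).\hfill$\square$

\subsection{Proof of \ref{p2}}
Since $\Ex D=1-2\epsilon$, the convexity of $x^{2n}$ and the bound
$D^{2n}\le D$ give
\begin{equation}\label{sandwich}
(1-2\epsilon)^{2n}\le\gamma_n\le1-2\epsilon .
\end{equation}
The two ends are the $n$-th moments of $\BSC(\epsilon)$ and $\BEC(2\epsilon)$.
As $\rho$ is nondecreasing on $[0,1-2\epsilon]$, the BSC minimizes and the BEC
maximizes every term of the sum in (\ref{main}).\hfill$\square$

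\section{Other Inequalities}\label{other}
The proof of Proposition~\ref{p1} uses less than convexity. It is enough that,
on $[0,r]$, the graph of $\rho$ lies on or above its tangent at $1-\phi_0$.

The minimization problem at fixed $\Phi(a)$ is posed as an open question in
\cite{bocz}, where the BSC is expected to be the answer in most cases. For
convex $\rho$, it is settled by taking the tangent at another point.

\begin{prop}\label{p3}
If $\rho$ is convex on $[0,r]$, then among channels with $\Phi(a)=\phi_0$ the
BSC minimizes $\Phi(\rho(a))$.
\end{prop}

\begin{proof}
The BSC in question has moments $r^n$. We claim that there is $p\in[0,r]$ such
that, for every $n$, the moment $\gamma_n$ of $a$ lies between $p$ and $r^n$.

If $\gamma_n\le r^n$ for all $n$, take $p=0$. Otherwise let $m$ be the first
index with $\gamma_m>r^m$, and take $p=\gamma_m$, which is in $[0,r]$ by
(\ref{range}). The moments are nonincreasing, and $t^{n/m}$ is convex for
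$n\ge m$. Therefore
\begin{align*}
p\le\gamma_n&\le r^n &&(n<m),\\
r^n<\gamma_m^{n/m}\le\gamma_n&\le p &&(n\ge m),
\end{align*}
which proves the claim.

As before we may assume $\rho'(p)=0$. Then $\rho$ is nonincreasing on $[0,p]$
and nondecreasing on $[p,r]$. So $\rho(\gamma_n)\le\rho(r^n)$ for every $n$,
and (\ref{main}) concludes.
\end{proof}

\begin{rem}
Deducing a convex inequality from a single sign change is the idea of the cut
criterion of Karlin and Novikoff \cite{kn}. For $\Phi=H$, the comparison of the
moments of a channel with those of the BSC of equal entropy, including the
bound $\gamma_1\le r$, goes back to \cite{jaks}.
\end{rem}

\section{An application: the area threshold}
\begin{cor}
Let $d_l\ge2$, $d_r\ge3$ and $\kappa=1-\frac{d_l}{d_r(d_l-1)}$. Suppose that
\begin{equation}\label{cond}
\big(1-2h_2^{-1}(h)\big)^2\le\frac{d_r-2}{\kappa d_r}.
\end{equation}
Then, among channels of entropy $h$, the expression (\ref{area}) is maximized
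by the BEC and minimized by the BSC.
\end{cor}

\begin{proof}
The expression equals $-h+(d_l-1)H(\rho(a))$ with
$\rho=X^{d_r-1}-\kappa X^{d_r}$. By (\ref{cond}),
\[
\rho''=(d_r-1)X^{d_r-3}(d_r-2-\kappa d_rX)
\]
is nonnegative on $[0,r]$. Apply Propositions \ref{p1} and~\ref{p3}.
\end{proof}

For the $(3,6)$ and $(5,10)$ ensembles, which were studied numerically in
\cite{bocz}, the right side of (\ref{cond}) is $8/9$ and $32/35$ respectively.
In both cases the condition holds for $h\ge0.19$.

\section{The shape of admissible kernels}\label{shape}
The proof of Proposition~\ref{p2} works for any kernel
$1-\sum_n\beta_nx^{2n}$ with nonnegative summable $\beta_n$. The converse also
holds, so among such series the sign condition cannot be weakened.

\begin{prop}
Let $f(x)=1-\sum_{n\ge1}\beta_nx^{2n}$, with real $\beta_n$ and
$\sum_n|\beta_n|<\infty$. Suppose that Proposition~\ref{p2} holds with the
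functional $\Psi(a)=\Ex f(D)$ in place of $\Phi$. Then $\beta_n\ge0$ for all
$n$.
\end{prop}

\begin{proof}
Fix $m\ge1$, and let $D=\frac12\pm\delta$ with equal probabilities. Then
$E(a)=\frac14$ and $\gamma_n>4^{-n}$ for all $n$. For $\delta>0$ small enough,
\[
\gamma_{m+1}<4^{-m}<\gamma_m<4^{-(m-1)}.
\]
Let $u$ be a continuous nondecreasing function equal to $0$ on $[0,4^{-m}]$ and
to $1$ on $[\gamma_m,1]$. Then $u(\gamma_n)-u(4^{-n})$ is $1$ for $n=m$ and $0$
for all other $n$.

The Bernstein polynomials $\rho_k$ of $u$ vanish at $0$, are nondecreasing on
$[0,1]$, and converge uniformly to $u$. By absolute convergence, (\ref{main})
holds for $\Psi$ with $\beta_n$ in place of $\alpha_n$. Thus
\begin{align*}
0&\le\Psi\big(\rho_k(\BSC(\tfrac14))\big)-\Psi(\rho_k(a))\\
&=\sum_n\beta_n\big(\rho_k(\gamma_n)-\rho_k(4^{-n})\big),
\end{align*}
and the last sum tends to $\beta_m$ as $k\to\infty$.
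\end{proof}

\end{document}
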